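# An accelerated Majorize-Minimize coordinate algorithm for barrier criteria with nonnegative data

Claude

*Autonomous unpublished manuscript*

**Abstract** Poisson likelihoods and entropy criteria contain barrier terms, whose gradients are unbounded. The $1/k^2$ rate of accelerated descent is therefore lost, or holds with a constant that degenerates near the boundary of the domain. We recover this rate for convex criteria in nonnegative variables whose barrier terms have nonnegative coefficients and offsets. The method is a randomized coordinate descent built on a nonquadratic majorant. It covers logarithmic, entropic and power barriers. For a Poisson likelihood with $n$ unknowns, total count $Y$ and $Z$ nonzero matrix entries, it reaches an expected error $\varepsilon\le Y$ in $O(Z(\sqrt{Y/\varepsilon}+\log\log 3n))$ operations on average, whatever the conditioning and the background level. The corresponding bound for the EM algorithm is $O(ZY\log n/\varepsilon)$.

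**Keywords** Barrier function · majorize-minimize algorithm · coordinate descent · acceleration · Poisson likelihood

## 1 Introduction

We consider the convex problem
$$\min_x\ \{F(x)=P(x)+R(x)+B(x)\},\tag{1}$$
where $P$ is smooth, $R$ is separable and confines $x$ to the nonnegative orthant, and
$$B(x)=\sum_{i=1}^m\psi_i(C_i(x)),\qquad C_i(x)=a_i^Tx+\rho_i,\qquad a_i\ge0,\ \rho_i\ge0.\tag{2}$$
Typical choices for $\psi_i(u)$ are the three barriers studied by Chouzenoux, Moussaoui and Idier ([7]):
$$-\kappa_i\log u,\qquad \kappa_iu\log u,\qquad-\kappa_iu^{\beta}\qquad(\kappa_i>0,\ 0<\beta<1).\tag{3}$$
The main instance is the Poisson criterion
$$F(x)=c^Tx-\sum_{i=1}^m\kappa_i\log(a_i^Tx+\rho_i),\qquad x\in\mathbb R^n_+,\quad c>0,\tag{4}$$
whose *total count* is $Y=\sum_i\kappa_i$. It arises in emission tomography, in the estimation of mixture weights and in log-optimal portfolio selection.

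On large problems, the natural unit of cost is one pass over the matrix $A=[a_1,\dots,a_m]^T$. When the gradient is Lipschitz, $k$ passes of an accelerated method leave an error of order $1/k^2$. Barriers have no such Lipschitz constant. In [7], this difficulty is treated at the level of the line search, through a Majorize-Minimize (MM) stepsize based on a log-quadratic majorant. That work proves convergence but gives no rate. For (4) with $\rho=0$, the EM algorithm ([19]) has an error of at most $Y\log n/k$ ([20]). To our knowledge, among methods whose passes have linear cost, no bound depending only on $Y$ and on logarithmic factors improves on the order $1/k$.

We show that the order $1/k^2$ can be reached. Under the assumptions of §2, a randomized MM coordinate algorithm satisfies, after $k$ passes,
$$\mathbb E\,F(x)-F^*=O\!\left(\frac{N}{k^2}+\frac{F(x^{\rm init})-F^*}{k^4}\right)\tag{5}$$
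with an absolute constant (Theorem 1). The barrier contributes to $N$ only through $\sum_iC_i(x^*)^2\psi_i''(C_i(x^*))$, where $x^*$ is a minimizer. For logarithmic barriers this quantity is exactly $Y$. In general, each update minimizes a majorant over one coordinate or one block. For (4), the updates reduce to closed-form steps, and we obtain a bound on the number of arithmetic operations (Theorem 2).

The assumptions are stated in §2, and §3 explains why the available acceleration schemes do not give (5). The majorant is constructed in §4. The algorithm and the properties of its iterates follow in §5, and the rates in §6. Applications, including the two reconstruction problems of [7], are given in §7.

## 2 Preliminaries

The variable is split into $n$ blocks, $x=(x_1,\dots,x_n)$. In the main case each block is a scalar. The matrix $U_j$ embeds block $j$ in the whole space, and $\nabla_j=U_j^T\nabla$. Inequalities between vectors are componentwise. For a differentiable convex function $h$, we write
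$$D_h(p,q)=h(p)-h(q)-\langle\nabla h(q),p-q\rangle .$$
We set $f=P+B$, $\mathcal C=\{x\mid C_i(x)>0,\ i=1,\dots,m\}$ and $\mathcal D=\mathcal C\cap\operatorname{dom}R$.

**Assumption 1** For all $i$, $a_i\ge0$ and $\rho_i\ge0$. The function $\psi_i$ is convex and $C^2$ on $(0,\infty)$, and
$$\psi_i''(u)\text{ is nonincreasing},\qquad u^2\psi_i''(u)\text{ is nondecreasing}.\tag{6}$$
It is extended by its limit at $0$ and by $+\infty$ on $(-\infty,0)$.

For $C^3$ functions, (6) reads $0\le-\psi_i'''\le2\psi_i''/u$. These are the curvature conditions identified in [7, Lem. 1] for the barriers (3). Convex quadratics satisfy them too.

**Assumption 2** $R(x)=\sum_jR_j(x_j)$, where each $R_j$ is closed, proper and convex, and $x\ge0$ on $\operatorname{dom}R$. The function $P$ is convex and differentiable on the whole space. There is a known positive semidefinite matrix $M=\operatorname{diag}(M_1,\dots,M_n)$ such that
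$$D_P(p,q)\le\tfrac12\|p-q\|_M^2\quad\text{for all }p,q,\qquad\text{where }\|v\|_M^2=v^TMv.$$

**Assumption 3** A point $x^{\rm init}\in\mathcal D$ is given, the level set $\mathcal L_0=\{F\le F(x^{\rm init})\}$ is bounded, and $F$ has a minimizer $x^*\in\mathcal C$.

For the barriers (3), every minimizer lies in $\mathcal C$, because $\psi_i'(0^+)=-\infty$. The level set is allowed to touch the boundary of $\mathcal C$. We write $F^*=F(x^*)$ and $r=\max_{x\in\mathcal L_0}\|x-x^*\|_M$.

**Definition 1** The *weight* of the barrier at $x\in\mathcal C$ is
$$\nu(x)=\sum_{i=1}^mC_i(x)^2\,\psi_i''(C_i(x)),$$
and $\nu^*=\nu(x^*)$.

**Lemma 1** *If $x\in\mathcal C$, $x\ge0$ and $|\eta|\le1/2$, then*
$$B((1+\eta)x)\le B(x)+\eta\langle\nabla B(x),x\rangle+\eta^2\nu(x).$$

*Proof* Let $b(t)=B(tx)$ for $t>0$. We have $0\le a_i^Tx\le C_i(x)$ and $C_i(tx)\ge\min(t,1)C_i(x)$. Hence (6) gives $b''(t)\le\nu(x)/\min(t,1)^2$. Integrating twice bounds the remainder by $\nu(x)\eta^2/2$ if $\eta\ge0$. If $-1/2\le\eta<0$, the bound is $\nu(x)(\eta-\log(1+\eta))\le\nu(x)\eta^2$. ∎

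**Lemma 2** *For $x\in\mathcal C$, $\ \nu(x)\le4\nu^*+8D_B(x,x^*)$.*

*Proof* Let $w=C_i(x)$ and $w^*=C_i(x^*)$. If $w\le2w^*$, then (6) gives
$$w^2\psi_i''(w)\le(2w^*)^2\psi_i''(2w^*)\le4(w^*)^2\psi_i''(w^*).$$
Otherwise, $D_{\psi_i}(w,w^*)\ge\frac12\psi_i''(w)(w-w^*)^2\ge\frac18w^2\psi_i''(w)$. It remains to sum over $i$. ∎

## 3 Acceleration strategies for barrier criteria

### 3.1 Problem statement

If the background $\rho$ is positive, (4) has a Lipschitz gradient on the orthant and standard acceleration applies. However, the Lipschitz constant involves the factors $\rho_i^{-2}$. Interior point methods ([18]) depend only logarithmically on the accuracy, but they solve a linear system at each iteration.

Bregman gradient methods ([2, 16]) need no Lipschitz constant and converge like $1/k$. Over the whole class of relatively smooth functions, this order cannot be improved by Bregman first-order methods ([10]). The accelerated variants of [14] often show a $1/k^2$ behavior, but for barrier kernels it is certified only a posteriori. Recent work on Poisson criteria gives convergence for variable Bregman majorants ([1]), and linear rates under a restricted strong convexity condition ([6]). For unit weights $\kappa_i$ and $\rho=0$, (4) is dual to proportionally fair packing. The width-independent bounds of [8] for that pair of problems are of order $1/\varepsilon$, up to logarithms.

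The order $1/k$ is exact for EM. Take $F(x)=x_1+x_2-\log(x_1+(1-\delta)x_2)$ and start from $(\frac12,\frac12)$. Each iteration preserves $x_1+x_2=1$ and multiplies $x_2/x_1$ by $1-\delta$. With $\delta=1/(k+1)$, the error after $k$ iterations is $-\log(1-\delta x_2)\ge1/(4k+4)$.

### 3.2 Accelerated coordinate descent

Coordinate descent has long been used in tomography ([5]). Its accelerated versions ([17, 15, 11]) leave an error of order $\sum_jL_j(x^*_j-x^{\rm init}_j)^2/k^2$, plus a term in the initial error. Here $L_j$ bounds the curvature along coordinate $j$.

The closest work to ours is that of Diakonikolas, Li, Padmanabhan and Song ([9]), on least squares with nonnegative data. For nonnegative columns $A_j$ and $x\ge0$, one has
$$\sum_j\|A_j\|^2x_j^2\le\|Ax\|^2 .\tag{7}$$
Their accelerated coordinate method exploits this nonnegativity to reach a rate that does not depend on the conditioning.

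Two obstacles arise with a barrier. First, no finite $L_j$ exists in general. Second, restricting the search to $x\ge\hat x/2$, for some center $\hat x$, does not suffice. For (4), inequality (7) then leads to $\sum_i\kappa_i(C_i(x^*)/C_i(\hat x))^2$. This sum can be arbitrarily large even when $\hat x$ is almost optimal.

We replace the quadratic majorant by a nonquadratic one, for which the troublesome part of this sum reduces to a multiple of $D_B(x^*,\hat x)$. This divergence is still not controlled by $F(\hat x)-F^*$. We control it by producing $\hat x$ with one greedy sweep over the blocks.

## 4 Proposed majorant function

Throughout this section, a center $\hat x\in\mathcal D$ and a number $\tau\in(0,1/2]$ are fixed, and $b_i=C_i(\hat x)/2$.

### 4.1 Construction of the majorant function

Choose $C^2$ functions $\varphi_i$ on $[0,\infty)$ such that $\varphi_i(0)=\varphi_i'(0)=0$ and
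$$\psi_i''(b_i+\sigma)\le\varphi_i''(\sigma)\le4\,\psi_i''(b_i+\sigma),\qquad\sigma\ge0.\tag{8}$$
The choice $\varphi_i(\sigma)=D_{\psi_i}(b_i+\sigma,b_i)$ is always admissible. For a nonnegative vector $\zeta$ of block $j$, define
$$H_j(\zeta)=\sum_{i=1}^m\varphi_i(\tau a_i^TU_j\zeta)+\frac{\tau^2}2\|\zeta\|_{M_j}^2,\qquad D_j=D_{H_j}.\tag{9}$$
Only the rows of $A$ that meet block $j$ contribute to $H_j$.

**Property 1** *Let $z\ge0$ and $y\ge\hat x/2+\tau z$. For every $j$ and every $\zeta\ge0$,*
$$f\big(y+\tau U_j(\zeta-z_j)\big)\le f(y)+\tau\langle\nabla_jf(y),\zeta-z_j\rangle+D_j(\zeta,z_j).$$

*Proof* Let $o_i=C_i(y-\tau U_jz_j)$. Since $y-\tau U_jz_j\ge\hat x/2$ and the data are nonnegative, $o_i\ge b_i$. At the point $y+\tau U_j(\zeta-z_j)$, the $i$th term of $B$ equals $\psi_i(o_i+\tau a_i^TU_j\zeta)$. By (6) and (8), $\psi_i''(o_i+\sigma)\le\varphi_i''(\sigma)$ for all $\sigma\ge0$. The divergence of $\psi_i(o_i+\cdot)$ is therefore at most that of $\varphi_i$. The term $P$ is covered by Assumption 2. ∎

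### 4.2 Minimization of the majorant

For $\psi_i(u)=-\kappa_i\log u$, we take $\varphi_i''(\sigma)=\kappa_i/\max(b_i,\sigma)^2$, which satisfies (8). Suppose that block $j$ is a scalar. Let $I=\{i\mid a_{ij}>0\}$, $d_i=b_i/a_{ij}$ and $\alpha=\tau\zeta$. The derivative of $\sum_i\varphi_i(a_{ij}\alpha)$ is
$$p(\alpha)=\sum_{i\in I:\,d_i\ge\alpha}\frac{\kappa_i\alpha}{d_i^2}+\sum_{i\in I:\,d_i<\alpha}\kappa_i\Big(\frac2{d_i}-\frac1\alpha\Big).\tag{10}$$
Between two consecutive breakpoints $d_i$, the majorant thus has the form $h_0+h_1\alpha+h_2\alpha^2-h_3\log\alpha$. It is a piecewise version of the log-quadratic majorant of [7].

We count arithmetic operations, comparisons, square roots, logarithms and random draws at unit cost.

**Lemma 3** *Let $I$ be finite and nonempty, and let $\kappa_i,d_i>0$ for $i\in I$. Define $p$ by (10) and $g(\alpha)=\sum_{i\in I}\kappa_i/(d_i+\alpha)$.*

1. *The function $p$ increases continuously from $0$ to $2g(0)$. For $0<\gamma<2g(0)$, the equation $p(\alpha)=\gamma$ can be solved exactly in $O(|I|)$ operations.*
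2. *Given $\lambda>0$, one can find in $O(|I|\log(1/\tau))$ operations an $\alpha\ge0$ such that $g(\alpha)\le(1+\tau)\lambda$, and either $\alpha=0$ or $g(\alpha)\ge\lambda$.*

*Proof* 1. We have $p'(\alpha)=\sum_i\kappa_i/\max(d_i,\alpha)^2>0$, and the limits follow from (10). On each piece, $p(\alpha)=q_1\alpha+q_2-q_3/\alpha$. Once the right piece is known, $\alpha$ is the positive root of
$$q_1\alpha^2+(q_2-\gamma)\alpha-q_3=0 .$$
To locate the piece, evaluate $p$ at the median of the breakpoints not yet classified. This places at least half of them relative to the root, and their contributions are added to $q_1,q_2,q_3$. A median is found in linear time ([4]), so the total cost is $O(|I|)$.

2. If $g(0)\le(1+\tau)\lambda$, return $0$. Otherwise, we first find $\alpha$ with $\lambda\le g(\alpha)\le2\lambda$. If $g(0)\le2\lambda$, take $\alpha=0$. If not, solve $\sum_i\kappa_i/\max(d_i,\alpha)=2\lambda$ by the same median search. This sum lies between $g(\alpha)$ and $2g(\alpha)$, so the solution is suitable.

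We then perform MM steps. Build $p$ with $d_i+\alpha$ in place of $d_i$, solve $p(\sigma)=g(\alpha)-\lambda$, and replace $\alpha$ by $\alpha+\sigma$. Comparing derivatives gives
$$p(\sigma)/4\le g(\alpha)-g(\alpha+\sigma)\le p(\sigma).$$
The excess $g-\lambda$ therefore stays nonnegative and is multiplied by at most $3/4$ at each step. After $O(\log(1/\tau))$ steps, it is at most $\tau\lambda$. ∎

### 4.3 Size of the majorant

The next property is the counterpart of (7) for barriers. Its right-hand side does not involve the number of blocks.

**Property 2** *Under Assumptions 1–3,*
$$\sum_{j=1}^nD_j(x_j^*,\hat x_j)\le16\,\tau D_B(x^*,\hat x)+24\,\tau^2\nu(\hat x)+\frac{\tau^2}2\|\hat x-x^*\|_M^2 .$$

*Proof* The last term comes from the quadratic part of (9). Fix a row $i$ and drop its index. Let
$$w=C(\hat x),\qquad w^*=C(x^*),\qquad\sigma_j=\tau a^TU_j\hat x_j,\qquad\sigma_j^*=\tau a^TU_jx_j^* .$$
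These numbers are nonnegative, with $\sum_j\sigma_j\le\tau w$ and $\sum_j\sigma_j^*\le\tau w^*$. By (8) and (6), for $\sigma\ge0$,
$$\varphi''(\sigma)\le4\psi''(w/2+\sigma)\le16\,\psi''(w+\sigma)\le16\,\psi''(w).\tag{11}$$
Since $\varphi'(\sigma_j)\sigma_j^*\ge0$,
$$D_\varphi(\sigma_j^*,\sigma_j)\le\varphi(\sigma_j^*)+\int_0^{\sigma_j}\sigma\varphi''(\sigma)\,d\sigma\le\varphi(\sigma_j^*)+8\psi''(w)\sigma_j^2 .$$
The function $\varphi$ is convex and vanishes at $0$, so it is superadditive. It is also nondecreasing. Hence
$$\sum_jD_\varphi(\sigma_j^*,\sigma_j)\le\varphi(\tau w^*)+8\tau^2w^2\psi''(w).\tag{12}$$

Let $\omega(\sigma)=D_\psi(w+\sigma,w)$, which is convex on $(-w,\infty)$. By (11), $\varphi\le16\,\omega$ on $[0,\infty)$. Writing $\tau w^*=\tau(w^*-w)+(1-\tau)\frac{\tau w}{1-\tau}$, we obtain
$$\omega(\tau w^*)\le\tau\,\omega(w^*-w)+(1-\tau)\,\omega\Big(\frac{\tau w}{1-\tau}\Big)\le\tau D_\psi(w^*,w)+\tau^2w^2\psi''(w).$$
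The last step uses $\omega(\sigma)\le\psi''(w)\sigma^2/2$ for $\sigma\ge0$, and $\tau\le1/2$. We insert this bound in (12) and sum over the rows. ∎

## 5 The algorithm and the properties of its iterates

### 5.1 Description of a stage

The algorithm is a succession of stages. A stage takes a point $\bar x\in\mathcal D\cap\mathcal L_0$ and an integer $T\ge64$, and sets
$$\tau=1/T,\qquad\theta=2\tau/n,\qquad K=16\,nT.$$
A fixed vector $e\ge0$ specifies a tolerance for the first phase. The value $e=0$ corresponds to exact minimization.

**Sweep.** Let $u^0=(1-\tau)\bar x$ and
$$Q_j(\zeta)=R_j(\zeta)+\langle\nabla_jP(\bar x),\zeta-\bar x_j\rangle+\frac\tau2\|\zeta-\bar x_j\|_{M_j}^2 .$$
For $j=1,\dots,n$, find $\hat z_j$ such that, for some $\xi_j$ with $0\le\xi_j\le\tau e_j$,
$$\hat z_j\in\arg\min_\zeta\ \big\{\tau Q_j(\zeta)+\tau\langle\xi_j,\zeta\rangle+B(u^{j-1}+\tau U_j\zeta)\big\},\tag{13}$$
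and set $u^j=u^{j-1}+\tau U_j\hat z_j$. The center is $\hat x=u^n=(1-\tau)\bar x+\tau\hat z$.

**Random phase.** Build the functions (9) from $\hat x$ and $\tau$. Set $v^0=z^0=x^0=\hat x$, and draw $t^\circ$ uniformly in $\{0,\dots,K-1\}$. For $t=0,\dots,t^\circ-1$, draw a block $j$ uniformly and independently, and compute
$$\begin{aligned}
v^{t+1}&=(1-\theta)v^t+\theta z^t,\\
y^t&=\tfrac12\hat x+(\tfrac12-\tau)v^{t+1}+\tau z^t,\\
z_j^{t+1}&\in\arg\min_\zeta\ \big\{\tau\langle\nabla_jf(y^t),\zeta\rangle+\tau R_j(\zeta)+D_j(\zeta,z_j^t)\big\},\\
x^{t+1}&=\tfrac12\hat x+(\tfrac12-\tau)v^{t+1}+\tau z^{t+1}.
\end{aligned}\tag{14}$$
The other blocks of $z^t$ are left unchanged.

**Output.** The stage returns $\bar x^+$, the point among $x^{t^\circ}$ and $\bar x$ with the smaller value of $F$.

The points $\hat x$, $y^t$ and $x^t$ are convex combinations of points of $\operatorname{dom}R$. Moreover, $u^j\ge(1-\tau)\bar x$ and $x^t,y^t\ge\hat x/2$. All these points therefore lie in $\mathcal C$, and $\bar x^+\in\mathcal D\cap\mathcal L_0$.

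The minima in (13) and (14) are attained. Indeed, both objectives are closed, proper and convex. By Assumption 2 and Property 1, their asymptotic slope in a direction $d\ne0$ is at least $\tau$ times that of $F$ in the direction $U_jd$. The latter is positive because $\mathcal L_0$ is bounded.

A *pass* is a group of $n$ block minimizations of type (13) or (14). A stage uses at most $17T$ passes. We set
$$N=\nu^*+r^2+e^Tx^* .\tag{15}$$

### 5.2 Effect of the sweep

We first normalize the criterion. Replace $P$ by $D_P(\cdot,x^*)$, each $\psi_i$ by $D_{\psi_i}(\cdot,C_i(x^*))$, and $R$ by $R-R(x^*)+\langle\nabla f(x^*),\cdot-x^*\rangle$. This subtracts $F^*$ from $F$ and changes the objectives in (13) and (14) only by constants. It preserves the assumptions, the weight $\nu$ and all divergences. Since $-\nabla f(x^*)\in\partial R(x^*)$, we may assume in the rest of §5 that
$$P,R,B\ge0,\qquad P(x^*)=R(x^*)=B(x^*)=0,\qquad B=D_B(\cdot,x^*).\tag{16}$$

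The following argument is modeled on the analysis of the locally greedy heuristic for submodular maximization ([13]). Nonnegativity of $A$ plays the role of diminishing returns.

**Property 3** *Under Assumptions 1–3,*
$$\frac{55}{64}\big(F(\hat x)-F^*\big)+\tau D_B(x^*,\hat x)+\frac{\tau^2}2\|\hat z-x^*\|_M^2\le\frac87\big(F(\bar x)-F^*\big)+68\,\tau^2N .$$

*Proof* The optimality condition for (13) is $-\nabla_jB(u^j)-\xi_j\in\partial Q_j(\hat z_j)$. Since $Q_j-\frac\tau2\|\cdot\|_{M_j}^2$ is convex and $\langle\xi_j,x_j^*-\hat z_j\rangle\le\tau\langle e_j,x_j^*\rangle$, we get
$$Q_j(\hat z_j)+\langle\nabla_jB(u^j),\hat z_j\rangle+\frac\tau2\|\hat z_j-x_j^*\|_{M_j}^2\le Q_j(x_j^*)+\langle\nabla_jB(u^j),x_j^*\rangle+\tau\langle e_j,x_j^*\rangle .$$
By convexity, $\tau\langle\nabla_jB(u^j),\hat z_j\rangle\ge B(u^j)-B(u^{j-1})$. Furthermore, $u^j\le\hat x$, $A\ge0$ and each $\psi_i'$ is nondecreasing, so $\nabla B(u^j)\le\nabla B(\hat x)$. Recall also that $x^*\ge0$. We multiply by $\tau$ and sum over $j$. With $Q=\sum_jQ_j$, this gives
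$$\tau Q(\hat z)+B(\hat x)+\frac{\tau^2}2\|\hat z-x^*\|_M^2\le B(u^0)+\tau Q(x^*)+\tau\langle\nabla B(\hat x),x^*\rangle+\tau^2e^Tx^* .$$

Assumption 2 and (16) give
$$\begin{aligned}
P(\hat x)+R(\hat x)&\le P(\bar x)+R(\bar x)+\tau Q(\hat z),\\
Q(x^*)&\le\tau r^2/2,\\
\langle\nabla B(\hat x),x^*\rangle&\le\langle\nabla B(\hat x),\hat x\rangle-D_B(x^*,\hat x).
\end{aligned}$$
Consequently,
$$\begin{aligned}
&F(\hat x)+\tau D_B(x^*,\hat x)+\frac{\tau^2}2\|\hat z-x^*\|_M^2\\
&\qquad\le P(\bar x)+R(\bar x)+B(u^0)+\tau\langle\nabla B(\hat x),\hat x\rangle+\tau^2\big(r^2/2+e^Tx^*\big).
\end{aligned}\tag{17}$$

It remains to bound the two terms involving $B$ on the right. Apply Lemma 1 with $\eta=\pm8\tau$ and use $B\ge0$. For every $x\in\mathcal D$,
$$\tau|\langle\nabla B(x),x\rangle|\le B(x)/8+8\tau^2\nu(x).$$
By Lemma 2 and $\tau\le1/64$,
$$\tau\langle\nabla B(\hat x),\hat x\rangle\le\big(\tfrac18+64\tau^2\big)B(\hat x)+32\tau^2\nu^*\le\tfrac9{64}F(\hat x)+32\tau^2\nu^* .$$
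Using Lemma 1 once more, with $\eta=-\tau$,
$$B(u^0)\le\tfrac98B(\bar x)+9\tau^2\nu(\bar x)\le\big(\tfrac98+72\tau^2\big)B(\bar x)+36\tau^2\nu^*\le\tfrac87B(\bar x)+36\tau^2\nu^* .$$
Substituting both bounds in (17) proves the claim. ∎

### 5.3 Effect of the random phase

Recurrence (14) adapts the scheme of Fercoq and Richtárik ([11]), and the next proof follows their potential argument. Let $V_t=\sum_jD_j(x_j^*,z_j^t)$.

**Property 4** *Under Assumptions 1–3, conditionally on $\hat x$,*
$$\mathbb E\,F(x^{t^\circ})-F^*\le\frac{17}{32}\big(F(\hat x)-F^*\big)+\frac{V_0}{32}.$$

*Proof* For the analysis, let (14) run until $t=K$. Define $\bar R_0=R(\hat x)$, $\bar R_{t+1}=(1-\theta)\bar R_t+\theta R(z^t)$ and
$$\Phi_t=f(x^t)+\tfrac12R(\hat x)+(\tfrac12-\tau)\bar R_t+\tau R(z^t).$$
Then $\Phi_0=F(\hat x)$. By convexity, $\bar R_t\ge R(v^t)$, so $\Phi_t\ge F(x^t)\ge0$.

Suppose that block $j$ is drawn at step $t$, and let
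$$\ell_j(\zeta)=\langle\nabla_jf(y^t),\zeta-z_j^t\rangle+R_j(\zeta)-R_j(z_j^t).$$
The optimality condition for $z_j^{t+1}$ gives
$$\tau\ell_j(z_j^{t+1})\le\tau\ell_j(x_j^*)+\langle\nabla H_j(z_j^{t+1})-\nabla H_j(z_j^t),\,x_j^*-z_j^{t+1}\rangle .$$
The inner product equals $V_t-V_{t+1}-D_j(z_j^{t+1},z_j^t)$. Moreover, $x^{t+1}=y^t+\tau U_j(z_j^{t+1}-z_j^t)$ and $y^t\ge\hat x/2+\tau z^t$. Property 1 therefore yields
$$\Phi_{t+1}+V_{t+1}\le f(y^t)+\tfrac12R(\hat x)+(\tfrac12-\tau)\bar R_{t+1}+\tau R(z^t)+\tau\ell_j(x_j^*)+V_t .$$

We now average over $j$. Since $\tau/n=\theta/2$, the term $\tau\ell_j(x_j^*)$ becomes
$$\tfrac\theta2\big(\langle\nabla f(y^t),x^*-z^t\rangle-R(z^t)\big).$$
The total coefficient of $R(z^t)$ is then $(\frac12-\tau)\theta+\tau-\frac\theta2=(1-\theta)\tau$. The same identity shows that
$$y^t+\tfrac\theta2(x^*-z^t)=(1-\theta)x^t+\tfrac\theta2\hat x+\tfrac\theta2x^* .$$
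By convexity of $f$ and $f(x^*)=0$,
$$f(y^t)+\tfrac\theta2\langle\nabla f(y^t),x^*-z^t\rangle\le(1-\theta)f(x^t)+\tfrac\theta2f(\hat x).$$
Altogether,
$$\mathbb E[\Phi_{t+1}+V_{t+1}]\le\mathbb E[(1-\theta)\Phi_t+V_t]+\tfrac\theta2F(\hat x).$$
We sum over $t<K$ and use $\Phi_K+V_K\ge0$ to obtain
$$\frac1K\sum_{t=0}^{K-1}\mathbb E\,\Phi_t\le\frac12F(\hat x)+\frac{F(\hat x)+V_0}{\theta K}.$$
The left-hand side bounds $\mathbb E\,F(x^{t^\circ})$, and $\theta K=32$. ∎

### 5.4 Sufficient decrease

**Property 5** *Under Assumptions 1–3, conditionally on $\bar x$,*
$$\mathbb E\,F(\bar x^+)-F^*\le\frac34\big(F(\bar x)-F^*\big)+\frac{46\,N}{T^2}.$$

*Proof* Let $D=D_B(x^*,\hat x)$ and $S=\frac{\tau^2}2\|\hat z-x^*\|_M^2$. By convexity, $\frac{\tau^2}2\|\hat x-x^*\|_M^2\le\frac{\tau^2}2r^2+S$. Lemma 2 and (16) give $\nu(\hat x)\le4\nu^*+8F(\hat x)$. Property 2 then implies
$$V_0\le16\tau D+192\tau^2F(\hat x)+S+96\tau^2N .$$
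We insert this in Property 4 and use $\frac{17}{32}+6\tau^2\le\frac58\cdot\frac{55}{64}$:
$$\mathbb E\,F(x^{t^\circ})\le\frac58\Big(\frac{55}{64}F(\hat x)+\tau D+S\Big)+3\tau^2N .$$
By Property 3, the right-hand side is at most $\frac57F(\bar x)+46\tau^2N$. Finally, $F(\bar x^+)\le F(x^{t^\circ})$. ∎

## 6 Convergence results

### 6.1 Accelerated rate

Starting from $x^{\rm init}$, we run ten stages with $T=64$, then ten with $T=128$, and so on. Restarts of increasing length are a standard device for accelerated coordinate descent ([12]). This schedule requires no knowledge of $N$, $F^*$ or the target accuracy.

**Theorem 1** *Let Assumptions 1–3 hold, let $N$ be given by (15), and let $\Delta=F(x^{\rm init})-F^*$. After $\ell$ groups of ten stages, the expected error is at most*
$$16^{-\ell}\Delta+4^{-\ell}N/4 .\tag{18}$$
*Let $x^{(k)}$ be the output of the last stage completed within $k\ge1$ passes, or $x^{\rm init}$ if there is none. Then, with $k_0=22000$,*
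$$\mathbb E\,F(x^{(k)})-F^*\le\frac N4\Big(\frac{k_0}k\Big)^2+\Delta\Big(\frac{k_0}k\Big)^4 .$$

*Proof* Let $\delta_\ell$ be the expected error after $\ell$ groups. The next group uses $T=64\cdot2^\ell$. Since $(3/4)^{10}<1/16$, Property 5 gives
$$\delta_{\ell+1}\le\frac{\delta_\ell}{16}+\frac{184\,N}{T^2}\le\frac{\delta_\ell}{16}+\frac3{64}\,4^{-\ell}N .$$
Bound (18) follows by induction.

The first $\ell$ groups use fewer than $170\cdot64\cdot2^\ell<11000\cdot2^\ell$ passes. If $k\ge11000$, take the largest $\ell$ with $11000\cdot2^\ell\le k$. Then at least $\ell$ groups are complete and $2^{-\ell}<k_0/k$. Since $F$ does not increase from one stage output to the next, (18) gives the result. If $k<11000$, the error is at most $\Delta$ and the bound holds trivially. ∎

If $P=0$ and $e=0$, then $N=\nu^*$. The bound then involves neither the dimensions, nor a norm of $A$, nor a distance to the boundary.

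### 6.2 Arithmetic cost for the Poisson criterion

**Theorem 2** *Consider (4) with $c>0$, $\kappa>0$, $\rho\ge0$, and a matrix $A\ge0$ without zero rows or columns, given by its $Z$ nonzero entries. Let $0<\varepsilon\le Y$. A random point $x\ge0$ with $\mathbb E\,F(x)-F^*\le\varepsilon$ can be computed in an expected number of operations*
$$O\Big(Z\big(\sqrt{Y/\varepsilon}+\log\log3n\big)\Big),$$
*where the implied constant is absolute.*

*Proof* We take scalar blocks, $P=0$, $M=0$, $R_j(\zeta)=c_j\zeta$ on $\zeta\ge0$, $e=c$, and the functions $\varphi_i$ of §4.2. The starting point is $x^{\rm init}_j=Y/(nc_j)$. Since $c>0$, $F$ is coercive, and Assumptions 1–3 hold.

*Number of passes.* The derivative of $t\mapsto F(tx^*)$ vanishes at $t=1$, so
$$c^Tx^*=\sum_i\kappa_i\,a_i^Tx^*/C_i(x^*)\le Y.$$
Since $\nu^*=Y$ and $r=0$, we have $N\le2Y$. We also have $x^*\le nx^{\rm init}$, whence $\Delta\le Y(1+\log n)$.

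First run $\lceil4\log(1+\log n)\rceil$ stages with $T=64$. By Property 5, the expected error is then at most $Y+3N/64\le2Y$. Next, follow the schedule of §6.1. By (18), applied conditionally on the new starting point, the expected error after $\ell$ groups is at most $3Y4^{-\ell}$. We stop at $\ell=\lceil\log_4(3Y/\varepsilon)\rceil$. The values of $T$ over all stages sum to $O(\sqrt{Y/\varepsilon}+\log\log3n)$. It remains to show that a stage costs $O(ZT)$ on average. Let $Z_j$ be the number of nonzero entries in column $j$.

*Cost of the sweep.* We maintain the vector $Au^j$. Apply Lemma 3.2 with $d_i=C_i(u^{j-1})/a_{ij}$ and $\lambda=c_j$, so that $g(\alpha)=-\nabla_jB(u^{j-1}+\alpha U_j)$. Then $\hat z_j=\alpha/\tau$ satisfies (13) with $\xi_j=\max(g(\alpha)-c_j,0)\le\tau c_j$. The sweep costs $O(Z\log T)$.

*Cost of the random phase.* We use the change of variables of [15, 11]. Let $s^t=(1-\theta)^{-t}(v^t-z^t)$. Then
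$$s^{t+1}=s^t-(1-\theta)^{-t-1}(z^{t+1}-z^t),\qquad y^t=\tfrac12(\hat x+z^t)+(\tfrac12-\tau)(1-\theta)^{t+1}s^t .$$
The vectors $z^t$, $s^t$, $Az^t$ and $As^t$ are updated in $O(Z_j)$ operations. Together with $A\hat x$, they give $\nabla_jB(y^t)$ at the same cost. The vectors $v^t$, $y^t$ and $x^t$ need not be formed during the loop.

With $p$ as in (10), let $\gamma=p(\tau z_j^t)-c_j-\nabla_jB(y^t)$. If $\gamma\le0$, the minimizer in (14) is $0$. Otherwise it is $\alpha/\tau$, where $p(\alpha)=\gamma$. This equation has a solution because the minimum is attained, and Lemma 3.1 finds it in $O(Z_j)$ operations. An iteration thus costs $O(Z/n)$ on average, and there are fewer than $16nT$ iterations. Setting up the stage and selecting its output cost $O(Z)$. ∎

By Markov's inequality, the best of $\lceil\log_2(1/\delta)\rceil$ independent runs with target $\varepsilon/2$ has error at most $\varepsilon$ with probability at least $1-\delta$.

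## 7 Application examples

This section evaluates the bounds on four problems. No numerical experiment is reported.

### 7.1 Image reconstruction under Poisson noise

The emission tomography criterion of [7, §7.1] combines counts $y_i$, a nonnegative projection matrix $H$ without zero rows, a background $\rho\ge0$, and gamma priors with shapes $\alpha_j>1$ and means $\mu_j>0$. Up to a constant, it reads
$$F(x)=\sum_i\big([Hx]_i-y_i\log([Hx]_i+\rho_i)\big)+\sum_j\Big(\frac{\alpha_j}{\mu_j}x_j-(\alpha_j-1)\log x_j\Big).$$
This is (4), where $A$ stacks the identity and the rows of $H$ with $y_i>0$. Theorem 2 applies with $Y=\sum_iy_i+\sum_j(\alpha_j-1)$. The bound does not deteriorate as $\rho\to0$ or $\alpha_j\to1$.

### 7.2 Maximum entropy reconstruction

The nuclear magnetic resonance criterion of [7, §7.2] has the form
$$F(x)=\tfrac12\|y-Gx\|^2+\lambda\sum_jx_j\log x_j,\qquad\lambda>0,$$
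where $G$ has positive entries. We put the entropy in $R$ and take $A=G$ and $\psi_i(u)=\frac12(u-y_i)^2$. The minimizer is positive, so Assumption 3 holds for any positive starting point. With exact scalar minimizations, Theorem 1 applies with $N=\|Gx^*\|^2$. It does not require the gradient to be Lipschitz on the level set, a condition which [7] notes may fail on this example.

### 7.3 Kullback-Leibler fitting

Let $A\ge0$ have no zero rows or columns, and let $y>0$, $c\ge0$ and $\lambda>0$. Consider, for $x\ge0$,
$$F(x)=c^Tx+\lambda\sum_i\Big([Ax]_i\log\frac{[Ax]_i}{y_i}-[Ax]_i+y_i\Big).$$
Unbalanced optimal transport is the case where $A$ computes the marginals. Stationarity along the ray through $x^*$ gives $0\le F^*=\lambda(\|y\|_1-\|Ax^*\|_1)$. With exact scalar minimizations, Theorem 1 therefore applies with $N=\lambda\|Ax^*\|_1\le\lambda\|y\|_1$.

### 7.4 Linear Fisher markets

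The Eisenberg-Gale program minimizes $-\sum_i\kappa_i\log\sum_ja_{ij}x_{ij}$. Here $\kappa_i>0$ is the budget of buyer $i$, the valuations $a_{ij}$ are nonnegative, and each buyer values at least one good. The allocation $(x_{ij})_i$ of good $j$ lies in the unit simplex.

We take one block per good and let $R_j$ be the indicator of the simplex. Each subproblem is then a separable minimization over a simplex. If these are solved exactly, Theorem 1 applies with $N=\sum_i\kappa_i$, and the equal split among the $m$ buyers gives $\Delta\le N\log m$. For comparison, the instance-independent guarantee for proportional response dynamics is of order $1/k$ ([3]).

## 8 Conclusion

The two curvature conditions behind the line search of [7] are sufficient for acceleration when the criterion is convex and the data and variables are nonnegative. The resulting $1/k^2$ rate depends on the barrier only through its weight at a minimizer and through the initial error. For Poisson likelihoods, the number of passes is $O(\sqrt{Y/\varepsilon}+\log\log3n)$, against $O(Y\log n/\varepsilon)$ for EM.

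The constants are large and have not been optimized, so the practical value of the method remains to be assessed. Two theoretical questions are also left open. The algorithm accesses $A$ by columns, and we do not know whether the same rate can be reached using only full products with $A$ and $A^T$. Nor does the analysis cover coefficients or offsets of both signs.
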